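# Sampling a Coarse Correlated Equilibrium without Exact Loss Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic algorithm for general games is often asked to return a coarse correlated equilibrium (CCE) only in expectation. This amounts to *sampling* one action profile from a CCE. We ask whether a sampler can reach high accuracy without computing exact loss vectors, and give strong evidence that it cannot.

Our hard games are weighted congestion games with two strategies per player and increasing latencies that are linear except at one load. One sample from any sufficiently accurate weak CCE of these games answers any single-valued problem in PPADS. Hence an efficient sampler with even inverse-polynomial overlap with an exact CCE would solve simple stochastic games and refute subexponential cryptographic assumptions. *Listing* the support of a CCE in the same class is PPADS-hard. We also separate the two tasks: every black-box reduction from PPAD to sampling has exponential complexity.

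## 1 INTRODUCTION

How much must a mediator compute before it can recommend one action to each player? For games with many players, the known answers depend on Cost, the time needed to evaluate a loss vector exactly at a mixed strategy profile. With polynomially many such evaluations, the ellipsoid method finds an exact equilibrium (PR08; JL15). However, an evaluation is a sum over exponentially many profiles, and it can be intractable even when each summand is easy.

Monte-Carlo methods avoid this sum. No-regret learning on sampled profiles finds an $\epsilon$-CCE in time polynomial in $1/\epsilon$ (CL06). Building on variance reduction for zero-sum games (CJST19; AM21), Zhou, Kong and Li (ZKL23) combine samples with occasional exact evaluations. They reach a weak $\epsilon$-CCE in time $\tilde O(\text{Cost}+N^{7/2}\sqrt{A\,\text{Cost}}/\epsilon)$, for $N$ players with $A$ actions each.

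Their guarantee is relaxed in two ways. First, only the sum of the regrets is bounded, so a negative regret may cancel a positive one. Second, the expectation over the algorithm's coins is taken before the best deviation is chosen. The algorithm could therefore output a single random profile, provided that its law is an equilibrium.

Sampling from a distribution can be much easier than computing it. In mechanism design, for example, exact incentive constraints can be met from samples alone (DHKN17). Do these two relaxations allow running time polynomial in $\log(1/\epsilon)$ with no Cost term?

**Contributions.** We prove three results, summarized in Table 1.

1. *Sampling is hard.* In two-strategy weighted congestion games with almost linear latencies, one sample from a weak $\epsilon$-CCE with exponentially small $\epsilon$ answers any single-valued PPADS problem (Theorem 2). It is hard even to sample within total variation distance $1-1/\text{poly}$ of an exact CCE (Corollary 1).
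2. *Listing is PPADS-hard in the same games* (Theorem 3).
3. *Sampling is easier than listing.* Listing is PPADS-hard under black-box reductions, but sampling is not even PPAD-hard under such reductions (Theorem 4).

There are three technical ingredients. A pair of "switch" players turns a constraint on exponentially rare profiles into a constraint on typical ones. A local erasure argument expresses the totality of PPADS through subset-sum equalities, which congestion can test. A centerpoint argument replaces profiles that are hard to find by a known point in the convex hull of their regret vectors.

Sections 2 and 3 cover earlier work and definitions. Section 4 builds a game from a flow on the hypercube, and Section 5 realizes it as a congestion game. Section 6 gives the final results.

## 2 RELATED WORK

| | Games | Output | Result |
|---|---|---|---|
| (CL06) | general | list | $\text{poly}(N,A,1/\epsilon)$ pure-profile queries |
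| (ZKL23) | general | sample | $\tilde O(\text{Cost}+N^{7/2}\sqrt{A\,\text{Cost}}/\epsilon)$ time |
| (JL15) | general | list | exact, with polynomially many exact loss vectors |
| (HN18) | black box | list | $2^{\Omega(N)}$ queries for an exact equilibrium |
| Theorem 2 | weighted congestion | sample | hard for single-valued PPADS problems |
| Theorem 3 | weighted congestion | list | PPADS-hard |
| Theorem 4 | black box | sample | no efficient black-box reduction from PPAD |

Table 1: Computing a CCE. Theorems 2 and 3 hold for weak $\epsilon$-CCE with $\epsilon$ written in binary.

**Comparisons to existing lower bounds.** The closest work is by Hart and Nisan (HN18), who extend Babichenko and Barman (BB15). They view the sum of regrets as the divergence of a flow on the hypercube, and we adopt this view. Their randomized bound charges for the support of the output, and they ask whether this charge can be dropped. Corollary 2 shows that it can. Papadimitriou and Roughgarden (PR08) and Dai (Dai25) ask about computing equilibria without tractable expectations. We have not seen the sampling question posed.

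**Other hard correlated equilibria.** Known computational hardness results require good welfare (BL15), few product components (AKSZ24), or robustness to swap deviations over very large strategy sets (ADF+26). Our players have two strategies and any CCE is accepted. Weak CCE also appears as average CCE in (NR10). The distinction between almost satisfying the equilibrium conditions and being near an exact equilibrium is studied for Nash equilibria in (EY10).

**Total search and congestion games.** PPADS is a class of total search problems that contains PPAD (Pap94; BCE+98). Instances with a unique solution are studied in (BPR15; RSS17; FGMS20). Milchtaich (Mil13) represents any explicitly given finite game as a weighted congestion game, using loads to identify sets of players. We use loads in the same spirit, together with the standard digit encoding for subset sum, but our representation must be succinct.

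## 3 PRELIMINARY

**Notation.** We write $[X]$ for the indicator function of a set $X$ and $|a|$ for the Hamming weight of $a$. The $i$th unit vector is $e_i$, and $e_I=\sum_{i\in I}e_i$.

**Coarse correlated equilibrium.** Player $i$ suffers loss $F_i(a)$ at the action profile $a$. We work with integer losses and rescale to $[0,1]$ at the end. For a distribution $\zeta$ over profiles, let
$$\mathrm{Reg}_i(\zeta)=\mathbb E_{a\sim\zeta}F_i(a)-\min_{a_i'}\mathbb E_{a\sim\zeta}F_i(a_i',a_{-i}).$$

**Definition 1.** *The distribution $\zeta$ is a weak $\epsilon$-CCE if $\sum_i\mathrm{Reg}_i(\zeta)\le\epsilon$, and an exact CCE if $\mathrm{Reg}_i(\zeta)\le0$ for all $i$. An algorithm samples $\zeta$ if its output has law $\zeta$. It lists $\zeta$ if it prints the support and the probabilities.*

Hardness for weak CCE implies hardness for the usual approximate CCE and correlated equilibrium, with $\epsilon/N$ in place of $\epsilon$. For a mixed strategy profile $\sigma$, put
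$$R_\sigma(a)=\sum_i\big(F_i(a)-F_i(\sigma_i,a_{-i})\big).$$
A mixed deviation is no better than the best pure one, which gives the following lemma.

**Lemma 1.** *If $\zeta$ is a weak $\epsilon$-CCE, then $\mathbb E_{a\sim\zeta}R_\sigma(a)\le\epsilon$ for every $\sigma$.*

**Weighted congestion games.** Player $i$ has a positive integer weight $w_i$, written in binary, and each of its strategies is a set of resources. The load of a resource $e$ is the total weight of its users. At load $x$, each user pays the latency $c_e(x)$. We call the game *almost linear* if every player has two strategies and
$$c_e(x)=\Lambda x+\gamma_e\mathbf 1[x=q_e],\qquad |\gamma_e|<\Lambda .$$
These latencies are positive and strictly increasing on the positive integers.

**The class PPADS.** An instance of SINK consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0)=0\ne S(0)$. A *solution* is a string $u$ with $P(S(u))\ne u$. A solution always exists, and SINK is complete for PPADS. If nonzero strings $v$ with $S(P(v))\ne v$ are also accepted, the problem is END-OF-LINE, which is complete for PPAD.

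In the *single-valued* version of SINK, we are also given a circuit $\lambda:\{0,1\}^n\to\{0,1\}^k$ that is promised to be constant on the solutions. The task is to find that constant.

## 4 FROM FLOWS TO GAMES

A *flow* on $\{0,1\}^N$ assigns an integer $\phi_i(a_{-i})$ to each edge, directed from $(0,a_{-i})$ to $(1,a_{-i})$. Its divergence is
$$\operatorname{div}\phi(a)=\sum_i(1-2a_i)\,\phi_i(a_{-i}).$$

**Definition 2.** *A sink flow for $(S,P)$ consists of a flow $\phi$, disjoint sets $Z_0,Z_1\subseteq\{0,1\}^N$ and an integer $D\ge1$ such that:*

1. *from each $a\in Z_\beta$ one can efficiently read a solution with first bit $\beta$;*
2. *$\operatorname{div}\phi(0)\ge1$, $\operatorname{div}\phi\ge0$ outside $Z_0\cup Z_1$, and $\operatorname{div}\phi\ge-D$ everywhere.*

**A black-box example.** Let $N=2n$, and route all paths by flipping bits from left to right. For each $u$, send one unit from $(0,0)$ through $(u,0)$ to $(u,S(u))$. For each $v$, send one unit from $(P(v),v)$ through $(0,v)$ to $(0,0)$. Then
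$$\operatorname{div}\phi(u,v)=\mathbf 1[P(v)=u]-\mathbf 1[S(u)=v].\tag{1}$$
This is a sink flow with $D=1$ and $Z_\beta=\{(u,S(u)):P(S(u))\ne u,\ u_1=\beta\}$. The values $S(u)$ and $P(v)$ determine the flow on all edges at $(u,v)$.

**The game.** Given a sink flow, let $\theta=2N-1$ and $K=2+2\theta^ND$, and define
$$h_i(a_{-i})=2-4N\theta^{|a_{-i}|}\phi_i(a_{-i}),\qquad G(a)=2|a|-1+2\theta^{|a|}\operatorname{div}\phi(a).$$
There are $N$ *flow players* with actions $a_i\in\{0,1\}$, and two *switches* with actions $s,s'\in\{0,1\}$. Their losses are
$$\begin{aligned}
F_i&=2\cdot\mathbf 1[s\ne s']\,a_i\,h_i(a_{-i}),\\
F_s&=\mathbf 1[s=s']\,G(a)+K\,\mathbf 1[a\in Z_{1-s}],\\
F_{s'}&=\mathbf 1[s=s']\,G(a)+K\,\mathbf 1[a\in Z_{1-s'}].
\end{aligned}\tag{2}$$
For $\beta\in\{0,1\}$, let $\sigma^\beta$ be the strategy profile in which both switches play $\beta$ and each flow player plays $1$ with probability $1/(2N)$.

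### 4.1 THEORETICAL ANALYSIS

The following bound holds for every sink flow. We apply it in Section 6 to the example above and to the flow of Section 5.

**Theorem 1.** *If $a\notin Z_{1-\beta}$, then $R_{\sigma^\beta}(a,s,s')\ge\mathbf 1[s\ne\beta]+\mathbf 1[s'\ne\beta]$.*

We first record two properties of $G$.

**Lemma 2.** *For every $a$, we have $\sum_i\big(a_i-\frac1{2N}\big)h_i(a_{-i})=G(a)$ and $G(a)+K\mathbf 1[a\in Z_0\cup Z_1]\ge1$.*

*Proof.* The constant parts of the $h_i$ contribute $2|a|-1$. The flow part of the $i$th summand is $2\theta^{|a|}\phi_i$ if $a_i=0$, and $-2\theta\cdot\theta^{|a|-1}\phi_i$ if $a_i=1$. This proves the identity.

Outside $Z_0\cup Z_1$, either $a=0$ and the divergence is at least $1$, or $|a|\ge1$ and the divergence is nonnegative. In both cases $G(a)\ge1$. Finally, $G\ge-1-2\theta^ND=1-K$ everywhere. □

*Proof of Theorem 1.* Put $z=K\mathbf 1[a\in Z_\beta]$. A switch that already plays $\beta$ contributes nothing to $R_{\sigma^\beta}$. By Lemma 2, the flow players contribute $2G(a)$ in total if $s\ne s'$, and $0$ otherwise. There are three cases.

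- If both switches play $\beta$, the total is $0$.
- If exactly one plays $1-\beta$, its deviation changes its loss from $z$ to $G(a)$. The total is $2G(a)+z-G(a)=G(a)+z\ge1$.
- If both play $1-\beta$, each deviation changes a loss from $G(a)+z$ to $0$. The total is $2(G(a)+z)\ge2$. □

Suppose that all solutions have first bit $\beta$. Then $Z_{1-\beta}$ is empty, and the bound holds at every profile. By Lemma 1, the switches almost always play $\beta$, however rarely the equilibrium visits a solution. In this case $\sigma^\beta$ is also a Minty solution, a condition that makes variational inequalities tractable when the operator can be evaluated (AFSZ25).

## 5 REALIZATION BY WEIGHTED CONGESTION

The losses in the black-box example evaluate circuits. We now build a sink flow that needs only linear equalities.

**Constraints.** By adding copy gates, assume that $S$ and $P$ have fan-in and fan-out at most two, and that each output has its own gate, which no other gate of that circuit reads. Introduce Boolean variables $u,v\in\{0,1\}^n$, and one variable for each internal wire of $S(u)$ and $P(v)$. Also introduce the wires of an OR tree on $v$, with output $o$.

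Each gate is a constraint on at most three variables. The output gates of $S$ write to $v$, and those of $P$ write to $u$. Add the constraint $o=1$. Finally, add an always-true *dummy* constraint on each single variable. Every variable then occurs in at least two and at most five constraints.

**Flow players.** A *mode* is one of $\mathsf T$ (satisfied), $\mathsf F$ (violated) and $*$ (unspecified). There is one flow player $(g,\mu,\rho)$ for each constraint $g$, mode $\mu$, and assignment $\rho$ to the variables of $g$ that is consistent with $\mu$. The players of $g$ form its *cell*. For a variable $z$ of $g$, let
$$\mathrm{val}_{g,z}(a)=\sum_{\mu,\rho}\rho(z)\,a_{(g,\mu,\rho)}.$$

Let $M$ be the matrix whose rows are the following linear forms, in this order:

- the *bit row* $\mathrm{val}_{g_0,u_1}$, where $g_0$ is the dummy constraint of $u_1$;
- the *agreement rows* $\mathrm{val}_{g,z}-\mathrm{val}_{g',z}$, for distinct constraints $g,g'$ that share $z$;
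- the *count rows* $\sum_\rho a_{(g,\mu,\rho)}$, for all $g$ and $\mu$.

For a vector of modes $\boldsymbol\mu=(\mu_g)_g$, let $b(\boldsymbol\mu,\beta)$ equal $\beta$ in the bit row, $1$ in the count rows $(g,\mu_g)$, and $0$ elsewhere. A nonnegative integer solution of $Ma=b(\boldsymbol\mu,\beta)$ selects one player from each cell, and the selected local assignments agree. So these solutions are exactly the *encodings* of the global assignments that are consistent with $\boldsymbol\mu$ and have $u_1=\beta$.

Let $I$ contain at most one player from each cell, with the mode prescribed by $\boldsymbol\mu$. Define the *slice*
$$L(\boldsymbol\mu,\beta,I)=\{a\in\{0,1\}^N:M(a+e_I)=b(\boldsymbol\mu,\beta)\}.$$
It consists of the encodings that contain $I$, with $I$ removed. A slice may be empty, and $|a|$ is a known constant on it. Write $L(\boldsymbol\mu)=L(\boldsymbol\mu,0,\emptyset)\cup L(\boldsymbol\mu,1,\emptyset)$.

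**Elementary flows.** For a slice $L=L(\boldsymbol\mu,\beta,I)$ and $i\in I$, the *elementary flow* has $\phi_i(a_{-i})=\mathbf 1[(0,a_{-i})\in L]$ and is zero in all other directions. Its divergence is $[L]-[L+e_i]$. Write $f\sim f'$ if $f-f'$ is the divergence of an integer combination of elementary flows.

**Lemma 3** (Local moves). *Let $\mu_g=*$. Obtain $\boldsymbol\mu^{\mathsf T}$ and $\boldsymbol\mu^{\mathsf F}$ from $\boldsymbol\mu$ by changing the mode of $g$.*

1. *We have $[L(\boldsymbol\mu)]\sim[L(\boldsymbol\mu^{\mathsf T})]+[L(\boldsymbol\mu^{\mathsf F})]$.*
2. *If $g$ is a gate with output $z$, and every constraint containing $z$ has mode $*$, then $[L(\boldsymbol\mu)]\sim2[L(\boldsymbol\mu^{\mathsf T})]$.*

*Each relation uses $O(1)$ elementary flows, which can be written down efficiently.*

*Proof.* Consider a slice $L(\boldsymbol\mu,\beta,I)$ and a cell disjoint from $I$. The slice is the disjoint union of the sets $L(\boldsymbol\mu,\beta,I\cup\{i\})+e_i$, over the at most eight players $i$ of that cell with the prescribed mode. Hence
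$$[L(\boldsymbol\mu,\beta,I)]\sim\sum_i[L(\boldsymbol\mu,\beta,I\cup\{i\})].$$
The right side is the image of the slice, counted with multiplicity, under setting the cell to zero. By iterating, $[L(\boldsymbol\mu)]$ is equivalent to its image under erasing any $O(1)$ cells. It therefore suffices to show that the two sides of each claim have the same image.

For the first claim, erase the cell of $g$. Each assignment consistent with $\boldsymbol\mu$ is consistent with exactly one of $\boldsymbol\mu^{\mathsf T}$ and $\boldsymbol\mu^{\mathsf F}$, and its erased encoding does not depend on the mode of $g$.

For the second claim, erase the at most five cells that contain $z$. The assignments consistent with $\boldsymbol\mu$ come in pairs that differ only in $z$. Both members of a pair have the same erased encoding, and exactly one of them satisfies $g$. □

**Lemma 4.** *One can construct in polynomial time a sink flow that is an integer combination of elementary flows. Its divergence, $[Z_0]$ and $[Z_1]$ are explicit integer combinations of indicators of slices.*

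*Proof.* We order the non-dummy constraints in two ways. Each order has a list of *defining gates*, in topological order, followed by $n+1$ *checks*.

- In order 1, the defining gates are all gates of $S$, the OR tree, and the non-output gates of $P$. The checks are the output gates of $P$, followed by $o=1$.
- In order 2, the defining gates are all gates of $P$, the OR tree, and the non-output gates of $S$. The checks are $o=1$, followed by the output gates of $S$.

Each defining gate writes a variable that occurs in no earlier constraint of its order. Each order defines all but $n$ variables, so both have the same number $t$ of defining gates.

Start with all modes equal to $*$. Apply the second move of Lemma 3 to each defining gate. Then apply the first move to each check, continuing along the satisfied branch. For either order $j\in\{1,2\}$, this gives
$$[L(*,\dots,*)]\sim2^t\Big([L^{\rm all}]+\sum_{k=1}^{n+1}[L^j_k]\Big).$$
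Here $L^j_k$ is the branch on which check $k$ is the first to fail. In $L^{\rm all}$ every non-dummy constraint has mode $\mathsf T$, so this set is the same for both orders.

For $k\le n$, an element of $L^1_k$ encodes $v=S(u)$ with $P(v)\ne u$, so $u$ is a solution. The set $L^1_{n+1}$ is empty, since it would require $u=P(0)=0$ and $S(u)=0$.

The set $L^2_1$ consists of one known profile, namely the encoding with $v=0$. Erasing its cells one at a time takes one elementary flow per cell. Thus $[L^2_1]\sim[\{0\}]$, and $\{0\}$ is itself a slice.

Subtracting the two relations, we obtain a flow with
$$\operatorname{div}\phi=2^t\Big([\{0\}]+\sum_{k=2}^{n+1}[L^2_k]-\sum_{k=1}^n[L^1_k]\Big).$$
The sets $L_k^1$ are disjoint and do not contain $0$. Let $Z_\beta$ be the part of their union with $u_1=\beta$, and let $D=2^t$. □

**Charging a single player.** All users of a resource pay the same latency, whereas the losses (2) are player-specific. We resolve this by cancellation.

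In a game with binary actions, a *test* for player $i$ is a function
$$T(a)=\mathbf 1\Big[\sum_{j\in J}w_j\mathbf 1[a_j=\pi_j]=q\Big],\qquad i\notin J,\quad \pi\in\{0,1\}^J.$$
The test is *isolated* if neither $q+w_i$ nor $q-w_i$ is a subset sum of $(w_j)_{j\in J}$.

**Lemma 5.** *Suppose that each $F_i$ is given as a sum of terms $\gamma\mathbf 1[a_i=\alpha]T(a)$, where $\gamma$ is an integer and $T$ is an isolated test for $i$. Then one can construct in polynomial time an almost linear congestion game in which player $i$ has loss $F_i$ plus a constant.*

**Lemma 6.** *For the flow of Lemma 4, one can construct in polynomial time positive weights and a representation of the losses (2) in the form required by Lemma 5.*

Both proofs are in Appendix B.

## 6 COMPLEXITY OF SAMPLING AND LISTING A CCE

### 6.1 SAMPLING

**Theorem 2.** *Given $(S,P,\lambda)$, one can construct in polynomial time an almost linear congestion game with losses in $[0,1]$, an integer $W$, and $k$ designated players, with the following property. If $\lambda$ is constant on the solutions, then in every weak $\epsilon$-CCE the actions of the designated players spell that constant with probability at least $1-W\epsilon$.*

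*Proof.* First let $k=1$. By complementing $\lambda$ and renaming actions if necessary, assume $\lambda(0)=0$. Relabel each string $u$ as $(\lambda(u),u)$, and make all other $(n+1)$-bit strings fixed points of both circuits. Now every solution has the desired value $\beta$ as its first bit.

Apply Lemmas 4, 6 and 5. Additive constants do not change regrets. Since $Z_{1-\beta}=\emptyset$, Theorem 1 gives $R_{\sigma^\beta}\ge\mathbf 1[s\ne\beta]$ at every profile.

For general $k$, take the disjoint union of the $k$ games and designate the switch $s$ of each. Adding the inequalities gives a strategy profile $\sigma$ for which $R_\sigma$ is at least the number of wrong designated players. Divide all latencies by an upper bound $W$ on the losses, and apply Lemma 1. □

**Corollary 1.** *Suppose that a randomized polynomial-time algorithm, given an almost linear congestion game and $\epsilon$ in binary, samples within total variation distance $1-1/\mathrm{poly}$ of some weak $\epsilon$-CCE. Then SINK instances with a unique solution can be solved in randomized polynomial time.*

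*Proof.* Let $\lambda$ be the identity, and choose $\epsilon$ so that $W\epsilon$ is exponentially small in the size of the game. Each run then displays the solution with inverse-polynomial probability, and a solution can be verified. □

Such an algorithm would solve simple stochastic games and the P-matrix linear complementarity problem, both of which reduce to instances with a unique solution (FGMS20). It cannot exist under subexponentially secure indistinguishability obfuscation and injective one-way functions, which yield hard instances with a unique solution (BPR15; RSS17).

The black-box example gives an unconditional bound, proved in Appendix B. With binary actions, CCE and correlated equilibrium coincide, so the bound answers Open Problem 2 of (HN18).

**Corollary 2.** *Consider $N$-player binary-action games with $O(N\log N)$-bit losses. It takes $2^{\Omega(N)}$ pure-profile queries to sample from an exact CCE. The same bound holds for outputting, with probability $2/3$, a description of an exact CCE in any format and of any length.*

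**Discussion on the assumptions.** For inverse-polynomial $\epsilon$, sampled no-regret learning is efficient. If all $\gamma_e=0$, or if the weights are polynomially bounded, exact loss vectors can be computed in polynomial time, by linearity or dynamic programming respectively. Then (JL15) applies. So the high accuracy, the exceptional loads and the large weights are all needed.

### 6.2 LISTING

**Theorem 3.** *Listing a weak $\epsilon$-CCE of an almost linear congestion game, with $\epsilon$ in binary, is PPADS-hard.*

*Proof.* Build the congestion game for an arbitrary SINK instance by Lemmas 4, 6 and 5. If $a\notin Z_0\cup Z_1$, Theorem 1 gives $R_{\sigma^0}+R_{\sigma^1}\ge2$. By Lemma 1, every weak $1/2$-CCE of the unscaled game has a profile with $a\in Z_0\cup Z_1$ in its support. That profile displays a solution. □

### 6.3 SAMPLING IS EASIER THAN LISTING

Theorem 3 needs no promise, while Theorem 2 does. The same two proofs apply to the flow (1), and then they use $(S,P)$ only as an oracle. We now show that no such reduction can remove the promise.

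A *query game of size $m$* has at most $m$ actions in total and integer losses in $[0,2^m]$ that depend on the oracle $(S,P)$. For each profile $a$, all the values $F_i(a_i',a_{-i})$ are computed together by a decision tree with at most $m$ queries.

A *sampling reduction of complexity $m$* is a randomized algorithm of unlimited running time. It adaptively makes at most $m$ oracle queries and submits at most $m$ query games of size $m$. When a game is submitted, an adversary who knows the oracle and the history fixes an exact CCE of that game. The reduction may draw at most $m$ independent samples in total from these equilibria. It must succeed with probability $2/3$ for every oracle and every adversary.

**Theorem 4.** *Every sampling reduction for END-OF-LINE, and hence for SINK, has complexity $2^{\Omega(n)}$.*

The proof is in Appendix A. It uses a random instance with exponentially many lines. For each submitted game, we construct an exact CCE that puts almost all of its mass on profiles found with few queries. The remaining mass may lie on profiles that are hard to find, but its regret vector can be predicted exactly without finding them.

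## 7 CONCLUSION

Asking for a weak CCE, and asking for it only in expectation, does not make high accuracy tractable, even in weighted congestion games. The second relaxation does change the problem, since black-box reductions separate sampling from listing.

Two questions remain. First, we do not have a complete problem for sampling. Theorem 2 gives a lower bound, and Theorem 4 limits only black-box improvements of it. Second, our resource sets are arbitrary, and it would be interesting to know whether the hardness persists for parallel links or standard auctions.

## A PROOF OF THE SEPARATION

### A.1 USEFUL LEMMAS

The first lemma is the "ellipsoid against hope" method. It runs the ellipsoid method on the system $y\ge0$, $\langle y,v\rangle\ge1$, and applies Farkas' lemma to the constraints encountered.

**Lemma 7** (GLS88; PR08; JL15). *Given $d$ and $B$, a deterministic procedure adaptively proposes $\mathrm{poly}(d,B)$ vectors $y\in\mathbb Q^d_{\ge0}$ with the following guarantee. If each is answered by a rational vector $v$ of at most $B$ bits with $\langle y,v\rangle\le0$, then some convex combination of the answers is coordinatewise nonpositive.*

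The second is a robust form of the centerpoint theorem.

**Lemma 8.** *Let $\nu$ be a distribution on the integer points of $[-2^m,2^m]^d$, where $d\le m$. There is a rational point $z$ of $\mathrm{poly}(m)$ bits with the following properties.*

1. *Every closed halfspace of measure greater than $1-\frac1{d+1}$ contains $z$.*
2. *Draw $\ell\ge\mathrm{poly}(m/\delta)$ independent samples from $\nu$. With probability at least $1-\delta$, the point $z$ lies in the convex hull of every subfamily that omits fewer than $\ell/(2d+2)$ samples.*

*Proof.* Consider the convex hulls of all subsets of the support that have measure greater than $1-\frac1{d+1}$. Any $d+1$ of them intersect, so all of them intersect by Helly's theorem. Each is described by inequalities of $\mathrm{poly}(m)$ bits. Their intersection therefore has a vertex $z$ of $\mathrm{poly}(m)$ bits (GLS88). The first property is immediate.

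Every closed halfspace containing $z$ has measure at least $\frac1{d+1}$, since otherwise $z$ would lie in the hull of the support points outside it. Halfspaces have VC dimension $d+1$. By uniform convergence (VC71), with probability $1-\delta$ each such halfspace contains at least $\ell/(2d+2)$ samples. In that event, no hyperplane strictly separates $z$ from a subfamily as in the statement. □

### A.2 PROOF OF THEOREM 4

Suppose that a reduction has complexity $m$, where $n\le m\le2^{cn}$. Let $\ell=2^{\lfloor n/10\rfloor}$ and $\delta=m^{-C}$. We choose the integer $C$ large, and then $c$ so small that every $\mathrm{poly}(m)$ quantity below is less than $\ell/2$. Call a probability *negligible* if it is $O(2^{-n/2})$.

**The instance.** Choose labels $x_{j,t}\in\{0,1\}^n$ for $0\le j\le\ell$ and $1\le t\le\ell$. Set $x_{0,1}=0$, and draw all other labels independently and uniformly. The instance $f$ consists of the lines
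$$x_{j,1}\to x_{j,2}\to\dots\to x_{j,\ell},\qquad 0\le j\le\ell.$$
Every value of $S$ or $P$ not specified by an arrow equals its argument. Let $g_0$ be the instance that contains only line $0$. Labels collide with negligible probability, and an instance whose labels collide is replaced by a fixed valid instance.

**The simulator.** We describe a simulator that reads only an initial segment of line $0$. Its *view* consists of this segment and all coins tossed so far, including those of the reduction. It answers oracle queries *lazily*:

- A query at a label already read is answered along line $0$, reading one more label if needed.
- Any other string is reported to be a fixed point of $S$ and $P$.

Given the view, all unread labels are independent and uniform. The simulator will handle $\mathrm{poly}(m)$ queries and read $\mathrm{poly}(m)$ labels. Except with negligible probability, all its answers are therefore correct for both $f$ and $g_0$.

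Fix a submitted game. For an instance $g$, let $r^g(a)\in\mathbb Z^d$ be the regret vector, with coordinates $F_i(a)-F_i(a_i',a_{-i})$ indexed by $(i,a_i')$. A distribution is an exact CCE if and only if its mean regret vector is nonpositive.

For $y\ge0$, let $\sigma(y)$ be the product distribution in which player $i$ plays proportionally to $y_{i,\cdot}$, or uniformly if that block is zero. As in (HS89), for every $g$,
$$\mathbb E_{a\sim\sigma(y)}\langle y,r^g(a)\rangle=0.\tag{3}$$

**Lemma 9.** *Let the game and $y\ge0$ be determined by the view. After reading $\mathrm{poly}(m/\delta)$ more labels, the simulator can output a profile $a$ and a vector $v$ of $\mathrm{poly}(m,\log(1/\delta))$ bits such that, with probability $1-O(\delta)$,*
$$\langle y,v\rangle\le0\qquad\text{and}\qquad v\in(1-\delta)\,r^f(a)+\delta\,\mathrm{conv}\{r^f(a'):a'\text{ a profile}\}.$$

*Proof.* Let $T=m^2/\delta^2$. Draw $T$ profiles from $\sigma(y)$ and evaluate their regret vectors lazily. Let $a$ be one whose computed vector $\tilde r$ minimizes $\kappa=\langle y,\tilde r\rangle$. Let $V$ be the view at this point, with $t$ labels read. Read $T$ more labels, and call the new view $V'$.

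For the analysis, draw $\tau_1,\dots,\tau_\ell$ independently and uniformly from $\{t+1,\dots,t+T\}$. Let $g_j$ be the instance with the single line
$$x_{0,1}\to\dots\to x_{0,\tau_j}\to x_{j,\tau_j+1}\to\dots\to x_{j,\ell}.$$
Let $a^j$ be the lexicographically first minimizer of $\langle y,r^{g_j}(\cdot)\rangle$, and put $r_j=r^{g_j}(a^j)$. We use two facts.

- **(A)** Given $V$, the label sequence of $g_j$ is independent of $\tau_j$ and has the same law as that of $g_0$. Indeed, for every value of $\tau_j$, its labels after position $t$ are independent and uniform.
- **(B)** Given $V'$, the vectors $r_1,\dots,r_\ell$ are independent, with a common law $\nu$ determined by $V'$.

The simulator computes $\nu$ without further queries. It takes the point $z$ of Lemma 8 and outputs $a$ and $v=(1-\delta)\tilde r+\delta z$.

*The inequality.* Suppose that the lazy evaluations are correct for $g_0$. Then $\kappa$ is the minimum of $T$ independent values of $\langle y,r^{g_0}\rangle$. Hence, except with probability $(1-\delta)^T$,
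$$\Pr_{a'\sim\sigma(y)}\big[\langle y,r^{g_0}(a')\rangle<\kappa\big]\le\delta.$$
Together with (3), this gives
$$(1-\delta)\kappa+\delta\min_{a'}\langle y,r^{g_0}(a')\rangle\le0.$$

Let $H=\{r:(1-\delta)\kappa+\delta\langle y,r\rangle\le0\}$. By (A), $\Pr[r_j\notin H]$ is at most $(1-\delta)^T$ plus a negligible term. By Markov's inequality, $\nu(H)>1-\frac1{d+1}$ with probability $1-O(\delta)$. In that event $z\in H$, which means $\langle y,v\rangle\le0$.

*The membership.* Assume that the labels are distinct. The oracles $f$ and $g_j$ differ only at positions $\tau_j$ and $\tau_j+1$ of the line of $g_j$, and at the labels off that line.

The computation of $r^{g_j}(a^j)$ queries at most $m$ strings, which are determined by $V$ and $g_j$. By (A), they include one of the two special positions with probability at most $2m/T$. The labels off the line are independent of these strings, so they are queried with negligible probability. Thus $\Pr[r_j\ne r^f(a^j)]$ is at most $2m/T$ plus a negligible term.

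By Markov's inequality, with probability $1-O(\delta)$ fewer than $\ell/(2d+2)$ indices have $r_j\ne r^f(a^j)$. By (B) and Lemma 8, with probability $1-O(\delta)$ the point $z$ lies in the convex hull of the other $r_j$, which are regret vectors under $f$. Finally, $\tilde r=r^f(a)$ except with negligible probability. □

**Answering the reduction.** For each submitted game, the simulator runs Lemma 7 and answers its proposals using Lemma 9. It aborts if some answer has $\langle y,v\rangle>0$. Otherwise it obtains pairs $(a^{(k)},v^{(k)})$ and convex weights $p_k$ with $\sum_kp_kv^{(k)}\le0$. Let $\hat\zeta$ put mass $p_k$ on $a^{(k)}$. The simulator answers sample requests from $\hat\zeta$.

In this simulated execution, the reduction's output is a function of the view. Every valid answer to END-OF-LINE is an unread label. So the simulated execution succeeds with negligible probability.

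Now suppose that all calls to Lemma 9 for a game succeed. Then there is a distribution $\zeta'$ such that
$$\zeta=(1-\delta)\hat\zeta+\delta\zeta'$$
has mean regret vector $\sum_kp_kv^{(k)}\le0$ under $f$. Hence $\zeta$ is an exact CCE. Consider the adversary that runs the simulator alongside the reduction and chooses this $\zeta$. After any failure, it chooses arbitrary exact CCEs.

A sample from $\zeta$ can be coupled to equal a sample from $\hat\zeta$ with probability at least $1-\delta$. The real and simulated executions therefore agree unless a lazy answer, a call to Lemma 9, or one of these couplings fails. Computed in the simulated execution, the total probability of these events is at most $\mathrm{poly}(m,\log(1/\delta))\,\delta$ plus a negligible term. This is below $1/10$ for large $C$ and $n$.

So the reduction succeeds with probability below $2/3$, on average over $f$ and the adversary's coins. This is a contradiction. □

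## B MISSING PROOFS

*Proof of Lemma 5.* For a term $\gamma\mathbf 1[a_i=\alpha]T(a)$ with test $(J,\pi,q)$, create two resources $e$ and $e'$. Each $j\in J$ uses both when $a_j=\pi_j$, and neither otherwise. Player $i$ uses $e$ when $a_i=\alpha$, and $e'$ otherwise. For now, give them the latencies
$$c_e(x)=\gamma\mathbf 1[x=q+w_i],\qquad c_{e'}(x)=-\gamma\mathbf 1[x=q].$$

Let $X=\sum_{j\in J}w_j\mathbf 1[a_j=\pi_j]$. If $a_i=\alpha$, the loads are $X+w_i$ and $X$. The two latencies cancel for the players of $J$, and player $i$ pays $\gamma T(a)$. If $a_i\ne\alpha$, the loads are $X$ and $X+w_i$, and both latencies vanish by isolation. These resources therefore produce exactly the losses $F_i$.

It remains to add the linear parts. Choose $\Lambda>\max|\gamma|$. Assign distinct nonzero vectors $\xi_j\in\mathbb F_2^p$ to the players, where $p\ge2$ and $2^p$ is linear in the number of players.

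Consider a resource that each $j$ in some set $U$ uses exactly when $a_j=\pi_j$. Replace it by $2^p$ copies indexed by $\eta\in\mathbb F_2^p$. Player $j\in U$ uses copy $\eta$ when $a_j=\pi_j\oplus\langle\eta,\xi_j\rangle$. Every copy has latency $\Lambda x$, and copy $0$ also carries the old latency.

Any two of the $\xi_j$ are linearly independent. So at every profile, each player of $U$ uses half of the copies, and each pair shares a quarter of them. The linear parts cost player $j$ exactly
$$\Lambda\Big(2^{p-1}w_j+2^{p-2}\sum_{j'\in U\setminus\{j\}}w_{j'}\Big),$$
which does not depend on the profile. □

*Proof of Lemma 6.* Index the rows of $M$ by $0,\dots,r-1$. Let $B=10N$ and $\omega(x)=\sum_kx_kB^k$, and set
$$w_i=\omega(Me_i),\qquad w_s=B^r,\qquad w_{s'}=B^{r+1}.$$
The entries of $M$ lie in $\{-1,0,1\}$ and the count rows come last. So the leading nonzero digit of each weight is $1$, and all weights are positive. Every digit vector below has entries of absolute value at most $4N<B/2$. Equalities of sums can thus be checked digit by digit.

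*Switches.* By Lemma 4, and because $|a|$ is constant on slices, $G$ is an integer combination of the constant $1$, the coordinates $a_j$, and indicators of slices. Hence $F_s$ is an integer combination of terms $\mathbf 1[s=\alpha]\,T$, where $T$ has one of the forms
$$\mathbf 1[s'=\alpha],\qquad \mathbf 1[s'=\alpha]\,a_j,\qquad \mathbf 1[s'=\alpha]\,\mathbf 1[a\in L],\qquad \mathbf 1[a\in L].$$
Each of these is a test. For example, $a\in L(\boldsymbol\mu,\beta,I)$ if and only if $\sum_jw_ja_j=\omega(b(\boldsymbol\mu,\beta)-Me_I)$, and a condition on $s'$ uses a separate digit. The digit of $w_s$ is zero in the target and in every subset sum of the other weights. So these tests are isolated. The argument for $s'$ is the same.

*Flow players.* Let $i=(g,\mu,\rho)$. Its loss is an integer combination of terms
$$a_i\mathbf 1[s=\alpha,s'=1-\alpha]\qquad\text{and}\qquad a_i\mathbf 1[s=\alpha,s'=1-\alpha]\,\mathbf 1[(0,a_{-i})\in L(\boldsymbol\mu,\beta,I)],$$
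where $i\in I$. The first kind uses a test on the two switches. It is isolated because $w_i$ has a nonzero count digit.

For the second kind, let $J$ contain all players except $i$, and let $C$ be the rest of the cell of $g$. Set $\pi_j=0$ for $j\in C$ and $\pi_j=1$ for the other flow players. Give the switches the pattern $(\alpha,1-\alpha)$. Writing $b=b(\boldsymbol\mu,\beta)$, take the target
$$q=\omega(b-Me_I+Me_C)+w_s+w_{s'}.$$

The vector $b-Me_I$ vanishes in the count rows of $g$. So a subset of $J$ has weight $q$ exactly when it contains both switches and all of $C$, and its remaining part $a'$ satisfies $M(a'+e_I)=b$. By the choice of $\pi$, this is the required condition.

We now check isolation. A subset of weight $q+w_i$ would need more than $|C|$ players from $C$, which is impossible.

A subset of weight $q-w_i$ would contain all of $C$ except one player $i'=(g,\mu,\rho')$, where $\rho'\ne\rho$. Its part $a'$ among the flow players outside the cell would satisfy
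$$M(a'+e_I+e_i-e_{i'})=b.$$
Choose a variable $z$ with $\rho(z)\ne\rho'(z)$, and another constraint $g'$ that contains $z$. On the vector in parentheses, $\mathrm{val}_{g,z}$ equals $2\rho(z)-\rho'(z)\in\{-1,2\}$. In the cell of $g'$, that vector has nonnegative integer entries with sum one, so $\mathrm{val}_{g',z}\in\{0,1\}$. This violates the agreement row for $(g,g',z)$. Hence the test is isolated, whether or not the slice is empty. □

*Proof of Corollary 2.* Apply (2) to the flow (1) of the random one-line instance $g_0$ from Appendix A.2. The game has $2n+2$ players and $O(n\log n)$-bit losses. All losses at a profile are determined by two oracle queries.

By Theorem 1 and Lemma 1, in every exact CCE the switch $s$ surely plays the first bit of $x_{0,\ell}$. Either kind of algorithm therefore guesses this bit with probability at least $2/3-o(1)$.

Fewer than $\ell/2$ oracle queries can be answered lazily, with negligible error probability and without reading $x_{0,\ell}$. An algorithm with so few queries guesses the bit with probability at most $1/2+o(1)$. □
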